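\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cross}{\mathrm{cross}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}

\title{t-SNE does not invent large clusters, provably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the large clusters in an optimal t-SNE plot are present in the neighborhood graph of the input. Suppose the plot splits into groups, of any number and shape, whose gaps are at least a fixed fraction of the largest group's diameter. Then, for every input and perplexity, the share $p$ of input affinity between groups satisfies $q\lesssim p\lesssim\sqrt q+\gamma^{-2}$. Here $q$ is the corresponding share of output affinity and $\gamma\ge1$ is the gap, so both are read from the plot. The upper bound extends to UMAP, and to plots that are merely stable under small warps, for which the square root is sharp. We also show where false positives do occur. An optimal plot can display a small, tight cluster of mutually farthest points. Stationarity alone certifies clusters whose convex hulls are disjoint, and fails to do so whenever two hulls overlap.
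\end{abstract}

\section{Introduction}

A user of t-SNE \citep{maaten} sees clusters in a plot and concludes something about the data. The theory of t-SNE runs in the other direction: it assumes that the data are clustered and concludes that the plot will be \citep{arora,linderman}. It does not justify the inference that users make.

\citet{bergam} drew attention to this and asked when a clustered output implies a clustered input. They showed that \emph{distance} separation cannot be inferred, because adding a constant to all squared input distances leaves the loss unchanged. Their impostor datasets, however, have exactly the same neighborhoods as the originals. The basic question therefore remains. If two groups are drawn apart, do their members have their input neighbors in their own group, or can the optimization put a gap through a well-connected neighborhood graph?

The answer does not follow from the fact that t-SNE fits output affinities to input affinities. The fit can be poor even at the optimum, and the plot has only $2n$ coordinates with which to match about $n^2/2$ numbers. We answer the question without any assumption on the input or on the value of the loss. Our contributions are the following.

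\begin{enumerate}[label=(\roman*)]
\item \textbf{Certification of clusters.} We prove a Cheeger-type inequality that bounds the input affinity between the visible clusters of an optimal plot, from above and below, in terms of the plot alone (Theorem~\ref{thm:main}). The clusters may be nested or interlocked, and the constants do not depend on the number of points or clusters. The upper bound tolerates imperfect optimization and stray points (Theorem~\ref{thm:stable}), has the best possible exponent in that form (Theorem~\ref{thm:sharp}), and holds for UMAP (Theorem~\ref{thm:umap}).

\item \textbf{The extent of false positives.} We construct inputs for which every optimal plot shows a tight, isolated cluster consisting of mutually farthest points (Theorem~\ref{thm:phantom}). By (i), such a cluster holds a vanishing fraction of the data as the plot grows (Corollary~\ref{cor:large}). For plots that are only stationary, we show that convex hulls decide whether certification is possible (Theorem~\ref{thm:dichotomy}).
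\end{enumerate}

To our knowledge, these are the first converses to the cluster recovery guarantees for t-SNE.

\section{Related Work}

\subsection{Guarantees and Analysis}

Clustered inputs are known to give clustered outputs for optimal SNE embeddings \citep{shaham} and for the early exaggeration phase of t-SNE \citep{linderman,arora,cai}. \citet{auffinger}, \citet{murray} and \citet{calder} study large-sample limits. Each of these works starts from a hypothesis on the input.

The closest precedent for reasoning backwards is in graph drawing. \citet{noack} related the distance between groups in a minimum-energy LinLog layout to the density of edges between them. Our Proposition~\ref{prop:discs} is a first-order statement of that kind. Theorem~\ref{thm:dichotomy} shows that first-order reasoning cannot give our main result.

The main proof borrows an idea from electrostatics: charges have no stable equilibrium in empty space \citep{earnshaw}, and letting the bodies polarize does not help \citep{braunbek}. The positive half of Theorem~\ref{thm:dichotomy} rests on the expansive motions of \citet{cdr}.

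\subsection{Failure Modes}

Misleading plots have been documented by \citet{wattenberg} and \citet{chari}, and \citet{liu} trace some of them to discontinuities of the embedding map. \citet{bergam} prove that cluster salience and outlier extremity can be lost. \citet{li} show that optimal plots of nearly equidistant data collapse. \citet{haridas} use symmetry to produce many critical points, and observe spurious clustering among them. These works do not bound how spurious a visible cluster can be.

\section{Preliminaries}

Given $X=\{x_1,\dots,x_n\}\subset\R^{n-1}$ and a perplexity $\rho$, let $P_{\cdot|i}$ be the distribution on $[n]\setminus\{i\}$ with $P_{j|i}\propto\exp(-\|x_i-x_j\|^2/2\sigma_i^2)$, where $\sigma_i$ brings its entropy as close as possible to $\log\rho$. A \emph{plot} is a list $Y=(y_1,\dots,y_n)$ of points of the plane, which we identify with $\mathbb C$. Repetitions are allowed. Set
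\[
P_{ij}=\frac{P_{j|i}+P_{i|j}}{2n},\qquad w_{ij}=\frac1{1+|y_i-y_j|^2},\qquad Z=\sum w_{ij},\qquad Q_{ij}=\frac{w_{ij}}Z .
\]
Unmarked sums run over ordered pairs $i\ne j$. The loss is $\Loss(Y)=\sum P_{ij}\log(P_{ij}/Q_{ij})$. A plot is \emph{optimal} if it is a global minimizer of $\Loss$. It is \emph{stationary} if the gradient vanishes, that is,
\begin{equation}\label{eq:stat}
\sum_{j\ne i}(P_{ij}-Q_{ij})\,w_{ij}\,(y_i-y_j)=0\qquad\text{for every } i.
\end{equation}

\begin{definition}
Let $S_1,\dots,S_k\subset[n]$, $k\ge2$, be disjoint nonempty sets, called clusters. A \textbf{cross pair} has its members in two different clusters. The \textbf{gap} $\gamma$, assumed positive, is the least plot distance of a cross pair. The \textbf{Dunn index} is $\gamma$ divided by the largest plot diameter of a cluster. The \textbf{input leakage} and \textbf{output leakage} are
\[
p=\sum_{\cross}P_{ij},\qquad q=\sum_{\cross}Q_{ij}.
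\]
For a single set $S$, let $\phi(S)=\frac1{|S|}\sum_{i\in S}\sum_{j\notin S}P_{j|i}$.
\end{definition}

The gap, the Dunn index and $q$ are computed from the plot. The number $p$ is what one would like to know. For a partition, it is the probability that a uniformly random point $i$ and an input neighbor drawn from $P_{\cdot|i}$ lie in different clusters. When the perplexity is attained, a nearest neighbor has weight at least $1/\rho$, so at most a fraction $\rho p$ of the points have a nearest input neighbor in another cluster.

Our positive results use only that $P$ is symmetric, nonnegative and sums to one, so they also cover truncated and multiscale affinities. Our counterexamples are Euclidean datasets with exactly calibrated perplexity. Proofs are in the Appendix.

\section{Certification of Clusters}

\subsection{Clustered Output, Clustered Input}

\begin{theorem}\label{thm:main}
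For every $\delta>0$ there is $C=C(\delta)$ with the following property. Let $Y$ be an optimal plot of any input, at any perplexity. Then every partition with Dunn index at least $\delta$ and gap $\gamma\ge1$ satisfies
\[
\frac qC\;\le\;p\;\le\;C\left(\sqrt q+\gamma^{-2}\right).
\]
\end{theorem}

Since $\delta$ may be small, the clusters can be rings, spirals or interleaved combs. For a fixed $\delta$ and growing gaps, the input leakage tends to zero if and only if the output leakage does. Moreover, the output leakage of a gap that is visible at the scale of the whole plot is automatically small.

\begin{corollary}\label{cor:large}
Let $Y$ be an optimal plot of diameter $L\ge2$. If a nonempty set $S\subsetneq[n]$ is drawn at distance at least $\delta L$ from all other points, then
\[
\phi(S)^2\cdot\frac{|S|}n\;\le\;\frac{C(\delta)}{\log\min\{L,n\}}.
\]
\end{corollary}

So as $L,n\to\infty$, an isolated group that holds a fixed fraction of the data keeps all but a vanishing fraction of its neighbors to itself.

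The reason is particular to the plane. At long range the attraction between two points has potential $\log|y_i-y_j|$, which is harmonic. Suppose that much more attraction than repulsion crosses a gap, and slide one cluster around. The loss is then nearly a harmonic function of the displacement, and a harmonic function with a minimum is constant. This can happen: a ring exerts no net pull on anything inside it. But clusters can also deform. If the pull on some \emph{part} of a cluster changed during the slide, then sliding and deforming together would lower the loss. So every part of each of the two clusters must be shielded, as if encircled by its partners in the other. This is impossible for the rightmost point that has partners across the gap. Appendix~\ref{app:A} makes the argument quantitative.

\subsection{Imperfect Plots, Other Losses}

The upper bound needs much less than global optimality.

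\begin{definition}
A plot $Y'$ is a \textbf{$\kappa$-warp} of $Y$ if $|(y_i'-y_j')-(y_i-y_j)|\le\kappa|y_i-y_j|$ for all $i,j$. The plot $Y$ is \textbf{$(\kappa,\tau)$-stable} if no $\kappa$-warp has loss below $\Loss(Y)-\tau$.
\end{definition}

A plot within $\tau$ of the infimum of the loss is $(\kappa,\tau)$-stable for every $\kappa$. A local minimizer is $(\kappa,0)$-stable for some $\kappa>0$, which measures the width of its basin. We now also allow \emph{stray} points that belong to no cluster and may lie anywhere. Let $\eta$ be the sum of $P_{ij}+Q_{ij}$ over the pairs that contain a stray point.

\begin{theorem}\label{thm:stable}
For all $\delta,\kappa>0$ there is $C=C(\delta,\kappa)$ such that, in any $(\kappa,\tau)$-stable plot of any input, clusters with Dunn index at least $\delta$ satisfy
\[
p\le C\left(\sqrt{q+\eta+\tau}+\gamma^{-2}\right).
\]
\end{theorem}

The exponent $1/2$ cannot be increased, even when $\eta=\tau=0$.

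\begin{theorem}\label{thm:sharp}
For every $\rho>1$ there is a sequence of inputs with $(\frac1{100},0)$-stable plots at perplexity $\rho$, each partitioned into two clusters with Dunn index at least $\frac15$, such that
\[
q\to0,\qquad \gamma^{-2}=O(q),\qquad p=\Omega\left(\frac{\sqrt q}{\log^4(1/q)}\right).
\]
\end{theorem}

UMAP \citep{umap} and LargeVis \citep{largevis} use losses of the form
\begin{equation}\label{eq:umap}
-\sum P_{ij}\log w_{ij}-\sum N_{ij}\log(1-w_{ij}),\qquad w_{ij}=\frac1{1+\alpha|y_i-y_j|^{2\beta}},
\end{equation}
with $\alpha,\beta>0$, repulsive weights $N_{ij}\ge0$, and the normalization $\sum P_{ij}=1$.

\begin{theorem}\label{thm:umap}
Theorem~\ref{thm:stable} holds for plots with finite loss \eqref{eq:umap}, with $Q_{ij}:=N_{ij}w_{ij}$, with $\gamma^{-2\beta}$ in place of $\gamma^{-2}$, and with $C=C(\delta,\kappa,\alpha,\beta)$.
\end{theorem}

For the loss that UMAP's negative sampling optimizes, $\sum N_{ij}$ is bounded \citep{damrich}. In that case a partition of an optimal plot with Dunn index at least $\delta$ has $p=O(\gamma^{-\beta})$.

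\section{The Extent of False Positives}

\subsection{Optimal Output, Invented Cluster}

Corollary~\ref{cor:large} leaves room for a small cluster to be entirely spurious. Such clusters exist.

\begin{theorem}\label{thm:phantom}
For every $R\ge10$ there is $\epsilon>0$ such that, for infinitely many $n$, there are an $n$-point input, a perplexity, and a set $S$ of at least $\epsilon n$ points with these properties.
\begin{enumerate}[label=(\alph*)]
\item Every input distance within $S$ exceeds every other input distance, and $\phi(S)\ge1-1/R$.
\item Optimal plots exist. Each of them, after a translation, has $|y_i|\le1$ for all $i\in S$ and $R-1\le|y_j|\le R+1$ for all $j\notin S$.
\end{enumerate}
\end{theorem}

For the partition into $S$ and its complement, each point of $S$ has a negative silhouette score in the input and a score of at least $1-2/(R-2)$ in the plot. The points of $S$ are drawn together because each is pulled equally by all parts of the surrounding ring. Better optimization cannot remove this cluster.

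\subsection{Stationary Outputs}

\citet{bergam} count every stationary plot as an output of t-SNE. For round clusters, stationarity already determines $p$ up to an explicit factor.

\begin{proposition}\label{prop:discs}
Let a stationary plot be partitioned into clusters lying in discs with centers $o_a$ and radii $r_a$, where $r_a+r_b\le\theta|o_a-o_b|$ for all $a\ne b$ and $\theta<1$. Then $q/\Lambda\le p\le\Lambda q$, where $\Lambda=\frac{1+\theta}{1-\theta}(1+\gamma^{-2})$.
\end{proposition}

For general shapes there is a dichotomy.

\begin{definition}
A \textbf{picture} is a family $U_1,\dots,U_k$, $k\ge2$, of nonempty bounded connected open sets in the plane with disjoint closures. A plot \textbf{displays} it at scale $L$ if the sets $S_a=\{i:y_i/L\in U_a\}$ are nonempty and partition $[n]$.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
Fix a picture.
\begin{enumerate}[label=(\alph*)]
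\item If the closed convex hulls of the $U_a$ are pairwise disjoint, there is $C$ such that every stationary plot of any input that displays the picture, at any scale, has $q/C\le p\le Cq$.
\item If the convex hulls of two of the $U_a$ intersect, then for every $\rho>1$ there are inputs with stationary plots at perplexity $\rho$ that display the picture at scales $L\to\infty$, with $q=O(1/L)$ and $p$ bounded away from zero.
\end{enumerate}
\end{theorem}

The only case not covered is that of hulls which touch without overlapping. For two interlocking moons, for example, a vanishing $q$ forces a vanishing $p$ in optimal plots but not in stationary ones.

Equation \eqref{eq:stat} says that the plot is a structure in equilibrium, with a cable wherever $P_{ij}>Q_{ij}$ and a strut wherever $P_{ij}<Q_{ij}$. Disjoint convex bodies in the plane can be moved so that all cables between them lengthen, so those cables must be balanced by repulsion across the gaps. When two hulls overlap, the cables can balance one another.

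\section{Discussion}

Together with \citet{bergam}, our results separate two readings of a gap in a t-SNE plot. The gap says nothing about how far apart the groups are in the input. In a well-optimized plot it does bound how many neighbor relations run between them. This is a statement about the neighborhood graph and not about density: a finely sampled curve has sparse cuts everywhere, and our theorems do not prevent t-SNE from tearing it.

Several questions remain. The constant in Theorem~\ref{thm:stable} comes from Runge's theorem and is large, so among our bounds only Proposition~\ref{prop:discs} is ready for numerical use. We do not know how wide the basins found by gradient descent are. We prove that the square root is sharp for stable plots, and do not know whether it is sharp for optimal ones. Finally, Theorem~\ref{thm:phantom} uses a perplexity proportional to $n$, and it would be useful to know how small the perplexity can be.

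\appendix

\section{Appendix: Certification of Clusters}\label{app:A}

For two plots $Y,Y'$, put $x_{ij}=(1+|y_i'-y_j'|^2)/(1+|y_i-y_j|^2)$. Then
\begin{equation}\label{eq:compare}
\Loss(Y')-\Loss(Y)=\sum P_{ij}\log x_{ij}+\log\sum\frac{Q_{ij}}{x_{ij}}
\le\sum P_{ij}\log x_{ij}+\sum Q_{ij}\Big(\frac1{x_{ij}}-1\Big).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The Main Inequality}\label{app:main}

Assume the hypotheses of Theorem~\ref{thm:stable}. We may take $\delta\le1$ and $\kappa\le1/2$. Constants in this subsection depend only on $\delta$ and $\kappa$. Put
\[
D=1/\delta,\qquad z_i=y_i/\gamma,\qquad z_{ij}=z_i-z_j,\qquad\varepsilon=q+\eta+\tau+p/\gamma^2 .
\]
In the coordinates $z$, clusters have diameter at most $D$ and are at distance at least $1$ from each other. Let $o_a$ be the position of one point of $S_a$. We will prove $p\le C\sqrt\varepsilon$, so we may assume $0<\varepsilon\le1$.

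\begin{lemma}\label{lem:warp}
Let $W_i$ be random complex numbers indexed by the clustered points, with $|W_i-W_j|\le\kappa|z_{ij}|$ always. Put $u_{ij}=(W_i-W_j)/z_{ij}$, with $0/0=0$. Suppose that $\E u_{ij}=0$ and $|u_{ij}|\le\sigma$ whenever $i,j$ share a cluster. Then
\[
\sum_{\cross}P_{ij}\,\E\log|1+u_{ij}|\ge-C(\sigma^2+\varepsilon).
\]
\end{lemma}

\begin{proof}
By Kirszbraun's theorem, $z_i\mapsto W_i$ extends to a $\kappa$-Lipschitz map of the plane. This defines $W_i$ at the stray points, and $y_i'=y_i+\gamma W_i$ is a $\kappa$-warp. So the right side of \eqref{eq:compare} is at least $-\tau$. Here
\[
x_{ij}=w_{ij}+(1-w_{ij})|1+u_{ij}|^2 .
\]
As functions of $u_{ij}$ on the disc of radius $1/2$, both $\log x_{ij}$ and $1/x_{ij}-1$ vanish at $0$ and have uniformly bounded first and second derivatives.

It follows that pairs with a stray point contribute $O(\eta)$. Pairs within a cluster contribute $O(\sigma^2)$ in expectation, because their linear terms have mean zero and $\sum(P_{ij}+Q_{ij})=2$. The $Q$-terms of the cross pairs contribute $O(q)$. Finally, a cross pair has $w_{ij}\le\gamma^{-2}$, so
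\[
\log x_{ij}=2\log|1+u_{ij}|+\log\big(1+w_{ij}(|1+u_{ij}|^{-2}-1)\big)\le2\log|1+u_{ij}|+3\gamma^{-2}.
\]
Adding these estimates proves the lemma.
\end{proof}

Call two distinct clusters \emph{adjacent}, written $a\sim b$, if their distance is less than $4D$. All pairs between adjacent clusters have $1\le|z_{ij}|\le6D$. Since the $o_a$ are $1$-separated, a cluster is adjacent to at most $K=(12D+1)^2$ others. Let $p_0$ be the part of $p$ that comes from adjacent clusters.

\begin{lemma}\label{lem:far}
$p\le C(p_0+\varepsilon)$.
\end{lemma}

\begin{proof}
Put $s=\kappa/(1+2D)$ and $W_i=-so_a$ for $i\in S_a$. Then $u_{ij}=0$ within clusters. A cross pair has $|u_{ij}+s|\le2Ds/|z_{ij}|$, so $|u_{ij}|\le\kappa$ and $\log|1+u_{ij}|\le1$. If its clusters are not adjacent, then $|1+u_{ij}|\le1-s/2$. Lemma~\ref{lem:warp} gives $p_0-\frac s2(p-p_0)\ge-C\varepsilon$.
\end{proof}

In the next lemma each cluster slides in a random direction and deforms in response to the slides of its neighbors. Sums over $a\sim b$ are over ordered pairs.

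\begin{lemma}\label{lem:moments}
Let $m\ge1$ and $r=\kappa/4$. For each $a\sim b$, let $h_{ab}$ be a complex function on $\{z_i:i\in S_a\}$ that is $1$-Lipschitz and bounded by $1$. Then
\[
T:=\sum_{a\sim b}\ \sum_{i\in S_a,\,j\in S_b}P_{ij}\,\frac{h_{ab}(z_i)}{z_{ij}^{\,m+1}}
\qquad\text{satisfies}\qquad|T|\le Cr^{-m}\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
After multiplying all $h_{ab}$ by a unit complex number, we may assume $T=-|T|$. Let $t_1,\dots,t_k$ be independent and uniform on the unit circle, and let $\sigma=\kappa\sqrt\varepsilon/(4K)$. For $i\in S_a$ set
\[
V_i=\sum_{b:\,b\sim a}t_b^{-m}h_{ab}(z_i),\qquad W_i=rt_a+\sigma V_i .
\]
Within a cluster, $\E u_{ij}=0$ and $|u_{ij}|\le K\sigma\le\kappa$. For a cross pair, $|W_i-W_j|\le2r+2K\sigma\le\kappa$. So Lemma~\ref{lem:warp} applies.

For $i\in S_a$ and $j\in S_b$ with $a\ne b$, Taylor's theorem gives
\[
\log|1+u_{ij}|=\log\Big|1+\frac{r(t_a-t_b)}{z_{ij}}\Big|+\sigma\re\frac{V_i-V_j}{z_{ij}+rt_a-rt_b}+O(\sigma^2).
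\]
The first term has mean zero, by the mean value property of harmonic functions.

Consider next the mean of $V_i/(z_{ij}+rt_a-rt_b)$. A summand of $V_i$ indexed by a cluster other than $b$ has mean zero and is independent of $(t_a,t_b)$, so it contributes nothing. The summand indexed by $b$ is present only if $a\sim b$. Averaging over $t_a$ and then expanding a geometric series,
\[
\E\frac{t_b^{-m}}{z_{ij}+rt_a-rt_b}=\E\frac{t_b^{-m}}{z_{ij}-rt_b}=\frac{r^m}{z_{ij}^{\,m+1}} .
\]
The term containing $-V_j$ is the same expression with $(i,a)$ and $(j,b)$ exchanged. Summing over cross pairs, Lemma~\ref{lem:warp} gives $-2\sigma r^m|T|\ge-C(\sigma^2+\varepsilon)$. Substitute the value of $\sigma$.
\end{proof}

We now combine these oscillating sums into a positive one. An exponential weight plays the role of the rightmost point.

\begin{lemma}\label{lem:near}
$p_0\le C\sqrt\varepsilon$.
\end{lemma}

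\begin{proof}
Let $F=\{\zeta:1\le|\zeta|\le6D,\ \re\zeta\ge-1/2\}$. Its complement in the Riemann sphere is connected and contains $0$. By Runge's theorem, every function holomorphic near $F$ is a uniform limit on $F$ of polynomials in $1/\zeta$. Approximate $2\zeta^2$ to within $1$ and divide by $\zeta^2$. This gives a function
\[
g(\zeta)=\sum_{m=1}^{m_0}g_m\zeta^{-m-1}\qquad\text{with}\qquad\re g\ge1\ \text{ on }F,
\]
which depends only on $D$. Let $G=\max_{1\le|\zeta|\le6D}|g(\zeta)|$, define $\lambda>0$ by $e^{\lambda/2}=2G$, and put
\[
h_{ab}(z)=h_{ba}(z)=\exp\Big(\lambda\re\Big(z-\frac{o_a+o_b}2\Big)\Big).
\]
On the two adjacent clusters, $c\le h_{ab}\le C$ and $h_{ab}$ is $C$-Lipschitz. Applying Lemma~\ref{lem:moments} to $h_{ab}/C$ for each $m\le m_0$, we get
\begin{equation}\label{eq:weighted}
\sum_{a\sim b}\ \sum_{i\in S_a,\,j\in S_b}P_{ij}\,h_{ab}(z_i)\re g(z_{ij})\le C\sqrt\varepsilon .
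\end{equation}
Group the terms $(i,j)$ and $(j,i)$, labeled so that $\re z_{ij}\ge0$. The coefficient of $P_{ij}$ is
\[
h_{ab}(z_i)\re g(z_{ij})+h_{ab}(z_j)\re g(-z_{ij}).
\]
The first summand is at least $h_{ab}(z_i)$. If $\re z_{ij}\le1/2$, then $-z_{ij}\in F$ and the second summand is positive. Otherwise $h_{ab}(z_j)\le h_{ab}(z_i)/(2G)$, and the second summand is at least $-h_{ab}(z_i)/2$. In both cases the coefficient is at least $c/2$. So the left side of \eqref{eq:weighted} is at least $cp_0/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
By Lemmas~\ref{lem:far} and~\ref{lem:near},
\[
p\le C\sqrt\varepsilon\le C\sqrt{q+\eta+\tau}+\frac{C\sqrt p}\gamma\le C\sqrt{q+\eta+\tau}+\frac p2+\frac{C^2}{2\gamma^2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The upper bound is Theorem~\ref{thm:stable} with $\kappa=1/2$ and $\eta=\tau=0$. For the lower bound, replace $z_i$ by $z_i+12Do_a$ for $i\in S_a$. For a cross pair, $|z_{ij}|$ and $|o_a-o_b|$ are at least $1$ and differ by at most $2D$, so they agree up to a factor $3D$. Each cross distance is therefore multiplied by a factor between $3$ and $37D^2$. Since $\gamma\ge1$, we get $5\le x_{ij}\le(37D^2)^2$ on cross pairs, and $x_{ij}=1$ on the others. Optimality and \eqref{eq:compare} give $0\le2p\log(37D^2)-\frac45q$.
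\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:umap}}]
The loss entered the argument only through Lemma~\ref{lem:warp}. Under a warp, put $v_{ij}=|1+u_{ij}|^{2\beta}$. The loss \eqref{eq:umap} changes by
\[
\sum P_{ij}\log\big(w_{ij}+(1-w_{ij})v_{ij}\big)+\sum N_{ij}\log\big(1+w_{ij}(v_{ij}^{-1}-1)\big),
\]
and the second sum is at most $\sum Q_{ij}(v_{ij}^{-1}-1)$. Take the warp $y\mapsto(1+\kappa)y$. Stability with $\tau\le1$ shows that $\sum Q_{ij}\le C$. The coefficients of $P_{ij}$ and $Q_{ij}$ again vanish at $u_{ij}=0$ and have bounded first and second derivatives. On a cross pair the coefficient of $P_{ij}$ is at most $2\beta\log|1+u_{ij}|+C\gamma^{-2\beta}$. So Lemma~\ref{lem:warp} holds with $\varepsilon=q+\eta+\tau+p\gamma^{-2\beta}$, and the rest of the proof is unchanged.
\end{proof}

\subsection{Large Clusters}

\begin{lemma}\label{lem:crowd}
If $m$ points of a plot lie in a square of side $r$, then $Z\ge\frac{m^2}{8r^2}\log_2\min\{r,\sqrt{m/2}\}$.
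\end{lemma}

\begin{proof}
For each integer $l\ge0$ with $2^l\le\min\{r,\sqrt{m/2}\}$, divide the square into $4^l$ equal cells. By Cauchy--Schwarz, at least $m^24^{-l}-m\ge m^24^{-l}/2$ ordered pairs share a cell. Such a pair has $w_{ij}\ge4^l/(3r^2)$. Summing a geometric series, $w_{ij}\ge\frac1{4r^2}\sum_l4^l$, where $l$ runs over the levels at which $i$ and $j$ share a cell. So each level contributes at least $m^2/(8r^2)$ to $Z$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:large}}]
Put $\epsilon=|S|/n$ and $H=\log\min\{L,n\}$. By enlarging $C(\delta)$ we may assume $\min\{L,n\}\ge\max\{16,1/\delta\}$. The partition into $S$ and its complement then has $\gamma\ge\delta L\ge1$ and Dunn index at least $\delta$. Lemma~\ref{lem:crowd} gives $Z\ge cn^2H/L^2$, so $q\le2n|S|/(\delta^2L^2Z)\le C\epsilon/H$. By Theorem~\ref{thm:main},
\[
\epsilon\,\phi(S)\le p\le C\big(\sqrt{\epsilon/H}+L^{-2}\big).
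\]
Whichever of the last two terms is larger, it follows that $\epsilon\,\phi(S)^2\le C/H$.
\end{proof}

\subsection{Inputs with Prescribed Affinities}

Our examples use the additive shift of \citet{bergam}. Given symmetric positive numbers $A_{ij}$, $i\ne j$, and a large enough $C_0$, there is a dataset in $\R^{n-1}$ with
\begin{equation}\label{eq:kernel}
\|x_i-x_j\|^2=C_0-\log A_{ij}.
\end{equation}
Indeed, on vectors $v$ with zero sum the proposed matrix has quadratic form $-C_0\|v\|^2+O(\|v\|^2)\le0$, which is Schoenberg's criterion for squared Euclidean distances. If $2\sigma_i^2=1$, then $P_{j|i}\propto A_{ij}$.

\begin{lemma}\label{lem:realize}
Fix $\rho>1$ and an even $N\ge\rho+1$. There is $h>0$ with the following property. Let $B$ be a positive stochastic matrix indexed by $M$ ``sites'', with $\mu_aB_{ab}=\mu_bB_{ba}$ for some positive $\mu$. Suppose each row has entropy at most $h$ and off-diagonal mass at most $h$. Then there is an input with $N$ points per site such that, at perplexity $\rho$, $P_{j|i}=B_{ab}/N$ whenever $i,j$ belong to distinct sites $a,b$.
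\end{lemma}

\begin{proof}
Take $h$ with $h(1+\log N)<\log\rho$, and label the points of each site by $\mathbb Z/N$. Between sites define $P_{j|i}$ as in the statement. Within site $a$ put $P_{j|i}=B_{aa}\pi_a(j-i)$, where $\pi_a$ is a mixture of the uniform law on nonzero residues and the point mass at $N/2$.

For the uniform law all entries of the row are at most $1/(N-1)$, so its entropy is at least $\log\rho$. For the point mass its entropy is at most $h+h\log N<\log\rho$. Hence some mixture with a positive uniform part has entropy exactly $\log\rho$. The numbers $A_{ij}=\mu_aP_{j|i}$, where $a$ is the site of $i$, are symmetric and positive. For the input \eqref{eq:kernel}, the choice $2\sigma_i^2=1$ gives these rows and attains the perplexity. No other row does so, because the entropy of a nonuniform row is strictly increasing in $\sigma_i$.
\end{proof}

Call a plot \emph{stacked} if all points of site $a$ have the same position $y_a$. For points at distinct sites $a,b$ of a stacked plot,
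\begin{equation}\label{eq:stacked}
P_{ij}=\frac{B_{ab}+B_{ba}}{2MN^2},\qquad Q_{ij}=\frac{w_{ab}}{\bar ZMN^2},\qquad\text{where }\bar Z=\frac{N-1}N+\frac1M\sum_{a\ne b}w_{ab}.
\end{equation}
Below we specify only the off-diagonal entries of $B$. The diagonal makes the rows sum to one.

\subsection{Sharpness of the Square Root}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
\emph{The input.} Let $m\to\infty$, and put $s=\log^2m$, $L=ms$ and $\beta=1/(s^2L)$. Take $M=m^2+1$ sites: a center $y_0=0$, and an annulus consisting of the points $(L+ls)e^{2\pi\mathrm ij/m}$ for $0\le l,j<m$. Call this stacked plot $Y$. The sites are $s$-separated, so $\sum_{b\ne a}w_{ab}=O(\log m/s^2)$. For distinct $a,b\ne0$ set
\[
B_{ab}=\frac{w_{ab}}{\bar Z},\qquad B_{a0}=\frac{2(w_{a0}/\bar Z+\beta)}{1+m^{-3}},\qquad B_{0a}=m^{-3}B_{a0}.
\]
All entries are at least $m^{-5}$ and the off-diagonal masses are $O(\log^{-3}m)$, so the row entropies are $O(\log^{-2}m)$. Lemma~\ref{lem:realize} applies, with $\mu_0=m^3$ and all other $\mu_a=1$.

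\emph{The plot.} Consider the stacked plots in which each distance between sites is between $0.98$ and $1.02$ times its value in $Y$. This family is compact up to translation. Let $Y'$ minimize the loss over it. We show that in $Y'$ all these ratios are $1+o(1)$.

Let $\xi_{ab}=\log x_{ab}$, with $\xi_{aa}=0$. Let $\bar Q_{ab}$ be the total output affinity in $Y$ from site $a$ to site $b$, including $a=b$. By \eqref{eq:compare} and \eqref{eq:stacked},
\[
0\ge\Loss(Y')-\Loss(Y)=\Big[\sum_{a,b}\bar Q_{ab}\xi_{ab}+\log\sum_{a,b}\bar Q_{ab}e^{-\xi_{ab}}\Big]+\frac{2\beta}M\sum_{a\ne0}\xi_{a0}.
\]
Since $\xi$ is bounded, the bracket is at least $c$ times the variance of $\xi$ under $\bar Q$. The diagonal has $\bar Q$-mass at least $1/2$ and $\xi$ vanishes there, so this variance is at least half of $\mathcal E:=\sum_{a,b}\bar Q_{ab}\xi_{ab}^2$. Hence
\begin{equation}\label{eq:E}
\mathcal E\le-C\beta\,\avg_{a\ne0}\xi_{a0},\qquad\text{and in particular}\qquad\mathcal E=O(\beta).
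\end{equation}

\emph{Trilateration.} Suppose three sites form a triangle in $Y$ with sides of order $d\ge s$ and angles bounded below. Let $\theta$ be the sum of $|\xi|$ over its sides. If $\theta$ is small, we can move $Y'$ by an isometry so that each vertex is within $O(\theta d)$ of its position in $Y$. Every site $b$ at distance $O(d)$ from the triangle then satisfies
\begin{equation}\label{eq:tri}
|y_b'-y_b|\le Cd\Big(\theta+\sum_{\text{vertices }v}|\xi_{bv}|\Big),
\end{equation}
because subtracting the three equations for its squared distances to the vertices gives a well-conditioned linear system for its position.

Within distance $O(d)$ of any annulus site, for $s\le d\le4L$, the polar grid contains three sets of $\Theta(d^2/s^2)$ sites such that one site from each always gives such a triangle. We choose the triangle uniformly in this way. Distinct sites at distance $O(d)$ have $\bar Q_{ab}\ge c/(Md^2)$.

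\emph{The largest scale.} The mean of $\xi^2$ over all pairs of sites is $O(s^2\mathcal E)=o(1)$. Apply \eqref{eq:tri} with $d=L$. For some choice of triangle, the root mean square of $|y_a'-y_a|$ over the annulus is $O(Ls\sqrt{\mathcal E})=o(L)$. Write $t=y_0'$. Averaging over the annulus,
\[
|t|^2+\avg|y_a|^2=\avg|t-y_a|^2\le1.02^2\avg|y_a|^2+o(L^2),
\]
so $|t|\le L/2$. On each circle of the grid, $\prod_j|t-re^{2\pi\mathrm ij/m}|=|t^m-r^m|\ge r^m(1-2^{-m})$. Since also $|t-y_a'|\ge0.98L$,
\[
\avg\log|t-y_a'|^2\ge\avg\log|t-y_a|^2-Cs\sqrt{\mathcal E}\ge\avg\log(1+|y_a|^2)-C(s\sqrt{\mathcal E}+L^{-2}).
\]
Now \eqref{eq:E} gives $\mathcal E\le C\beta(s\sqrt{\mathcal E}+L^{-2})$, so $\mathcal E=O(\beta^2s^2+\beta L^{-2})=o(L^{-2})$.

\emph{All scales.} Take any two sites, at distance $d$, and a random triangle of size $d$ near them. Consider its three sides and the six pairs joining it to the two sites. Each of these nine pairs is uniform over at least $cd^2/s^2$ possibilities, so its expected $\xi^2$ is $O(Ms^2\mathcal E)=o(1)$. By \eqref{eq:tri}, the two sites are at distance $(1+o(1))d$ in $Y'$, uniformly over pairs.

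A $\frac1{100}$-warp of $Y'$ is stacked, and for large $m$ it therefore stays in the family. So $Y'$ is $(\frac1{100},0)$-stable. The partition into center and annulus has $\gamma\ge0.98L$ and Dunn index at least $0.98/4.08>1/5$. It has $q=\Theta(L^{-2})$ and $p\ge\beta=1/(L\log^4m)$.
\end{proof}

\section{Appendix: The Extent of False Positives}

\subsection{The Invented Cluster}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:phantom}}]
Write $w(y)=(1+|y|^2)^{-1}$ and $\ell=-\log w$. Both functions are $1$-Lipschitz. Constants may depend on $R$.

\emph{A potential.} Let $U(r)$ and $W(r)$ be the averages of $\ell(y-y')$ and $w(y-y')$ over the circle $|y'|=R$, where $|y|=r$. Since $\Delta\ell=4w^2>0$, the function $U$ is strictly increasing. Also $U(0)=\log(1+R^2)$, and $U(r)\ge\log r^2$ for $r>R$. Direct integration gives
\[
W(r)=\big((r^2-R^2+1)^2+4R^2\big)^{-1/2}.
\]
Consider $\alpha U+W/W(R)$ for $\alpha\in[\frac12,1]$. If $r^2\le2(R^2-1)$, then $W(r)\ge W(0)$. For larger $r$ the function exceeds its value at $0$ by at least
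\[
\frac12\log\frac{2(R^2-1)}{R^2+1}-\frac{\sqrt{1+4R^2}}{1+R^2}>0.1 .
\]
So its infimum over $r\ge\frac12$ exceeds its value at $0$, uniformly in $\alpha$.

Let $s_1,\dots,s_M$ be equally spaced sites on the circle. Put $w_{ab}=w(s_a-s_b)$ and $\bar w=M^{-2}\sum_{a,b}w_{ab}$. As $M\to\infty$, averages over the sites converge uniformly in $y$ to averages over the circle. We can thus fix $M\ge3$ so that, for each $\alpha\in[\frac12,1]$, all minimizers of
\[
\Phi_\alpha(y)=\avg_a\big[\alpha\,\ell(y-s_a)+w(y-s_a)/\bar w\big]
\]
lie in $|y|<\frac12$.

\emph{The input.} Take $N$ ring points for each site and a set $S$ of $J$ further points, where $N,J$ are positive multiples of $2M$. Divide each site, and also $S$, equally among $2M$ colors. Put $\nu=1/(1+4R^2)\le\min w_{ab}$. Define the input by \eqref{eq:kernel}, with
\[
A_{ij}=\begin{cases}
w_{ab}&\text{for ring points at sites $a,b$, possibly equal},\\
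\nu&\text{for a ring point and a point of $S$ of the same color},\\
\nu/2&\text{for a ring point and a point of $S$ of different colors},\\
\nu/4&\text{for two points of $S$.}
\end{cases}
\]
With $2\sigma_i^2=1$, the rows of the ring points are permutations of one another. Let $\rho$ be their perplexity. Their entries are at most $1/(N-1)$, so $N-1\le\rho<n-1$.

A point of $S$ has $N/2<\rho$ nearest neighbors, so it attains this perplexity at a positive bandwidth. Its row has entries at most $2/N$, gives equal mass to all sites, and gives mass at most $J/(MN)$ to $S$. So (a) holds when $J/N$ is small.

We show that (b) holds eventually along every sequence with $N\to\infty$ and $J/N\to0$. It then holds whenever $N$ is large and $J/N$ is below some positive constant, which proves the theorem. It suffices to verify the conclusion along a subsequence of any such sequence, so we pass to subsequences freely. We will use the following facts.
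\begin{itemize}
\item All pairs have $n^2P_{ij}\le C$, and pairs containing a ring point have $n^2P_{ij}\ge c$.
\item Ring points at sites $a,b$ have $n^2P_{ij}\to w_{ab}/\bar w$.
\item For $i\in S$, the sum of $nP_{ij}$ over any one site tends to $\alpha/M$, for some $\alpha\in[\frac12,1]$. The upper bound on $\alpha$ follows from $\nu\le\bar w$.
\end{itemize}

\emph{Compactness.} Put $\zeta=Z/n^2\le1$. Up to an additive constant the loss is
\[
\mathcal F(Y)=-\sum P_{ij}\log(n^2Q_{ij})=\sum P_{ij}\,\ell(y_i-y_j)+\log\zeta .
\]
Placing the ring points at their sites and $S$ at $0$ gives $\mathcal F\to\mathcal F_*:=M^{-2}\sum_{a,b}\frac{w_{ab}}{\bar w}\log\frac{\bar w}{w_{ab}}$.

Let $\mathcal F(Y)\le\mathcal F_*+1$. Since $\sum P_{ij}\log_+(n^2Q_{ij})\le\sum n^2P_{ij}Q_{ij}\le C$, we have $\sum P_{ij}\log_+(\zeta/w_{ij})\le C$. After translating a suitable ring point to the origin,
\[
\avg_j\log_+\big(\zeta(1+|y_j|^2)\big)\le C .
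\]
So half of the points lie in a square of side $r=C\zeta^{-1/2}$. Lemma~\ref{lem:crowd} gives $\log_2\min\{r,\sqrt n/2\}\le C$. For large $n$ this forces $\zeta\ge c$, and hence $\avg_j\ell(y_j)\le C$. In particular the sublevel set is compact up to translation, and optimal plots exist.

\emph{Most points.} Take any optimal plots. By the last bound, the empirical distribution of the points of site $a$ converges weakly, along a subsequence, to a probability measure $\mu_a$. Then
\[
\zeta\to\zeta_\infty=M^{-2}\sum_{a,b}\iint w(y-y')\,d\mu_a(y)\,d\mu_b(y').
\]
Since $\ell\ge0$ is continuous,
\[
0\ge\liminf(\mathcal F-\mathcal F_*)\ge M^{-2}\sum_{a,b}\iint\frac{w_{ab}}{\bar w}\log\frac{w_{ab}/\bar w}{w(y-y')/\zeta_\infty}\,d\mu_a(y)\,d\mu_b(y').
\]
The right side is a relative entropy between probability measures, so it vanishes. Thus $w(y-y')/\zeta_\infty=w_{ab}/\bar w$ on the support of $\mu_a\otimes\mu_b$. Taking $a=b$ and $y=y'$ gives $\zeta_\infty=\bar w$. It follows that the $\mu_a$ are point masses with the same mutual distances as the sites. After an isometry, all but $o(n)$ points are ring points within $o(1)$ of their sites.

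\emph{Every point.} By optimality, $y_i$ minimizes
\[
f_i(y)=\sum_{j\ne i}nP_{ij}\big[\ell(y-y_j)-\ell(y_j)\big]+\frac n2\log\Big(1+\frac2{Z_{-i}}\sum_{j\ne i}w(y-y_j)\Big),
\]
where $Z_{-i}=(\bar w+o(1))n^2$ is the part of $Z$ that does not involve $i$. The square bracket has absolute value at most $\ell(y)+\log2$. For points near their sites it is at least $\ell(y)-C$. Those points carry all but $o(1)$ of the total weight $\sum_jnP_{ij}\in[\frac12,C]$. So $f_i\ge\ell/4-C$. Since $f_i(0)\le C$, the $y_i$ are uniformly bounded.

The same bounds show that $f_i$ converges locally uniformly, and uniformly in $i$. Up to an additive constant, the limit is $\Phi_\alpha$ for $i\in S$. For a ring point at site $a$ it is
\[
\frac1{\bar w}\avg_b\big[w(y-s_b)-w_{ab}\log w(y-s_b)\big].
\]
Each summand is minimized exactly when $w(y-s_b)=w_{ab}$, so the only minimizer is $s_a$. Hence all ring points converge to their sites, and all points of $S$ eventually lie in $|y|\le1$.
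\end{proof}

\subsection{Stationary Outputs}

Taking inner products of \eqref{eq:stat} with arbitrary vectors $V_i$ and summing gives
\begin{equation}\label{eq:virial}
\sum(P_{ij}-Q_{ij})\,w_{ij}\,\langle y_i-y_j,V_i-V_j\rangle=0 .
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:discs}}]
Take $V_i=o_a$ for $i\in S_a$. Only cross pairs remain in \eqref{eq:virial}, with coefficients $(1-w_{ij})\re\frac{o_a-o_b}{y_i-y_j}$. The number $\frac{y_i-y_j}{o_a-o_b}$ is within $\theta$ of $1$, so the real part of its reciprocal lies in $[\frac1{1+\theta},\frac1{1-\theta}]$. Also $1-w_{ij}\in[\frac1{1+\gamma^{-2}},1]$. So the coefficients are positive and agree up to a factor $\Lambda$.
\end{proof}

We use a standard fact of statics. If forces applied to the joints of an infinitesimally rigid bar framework have zero resultant and zero torque, then they can be balanced by tensions, of either sign, in the bars.

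The next lemma is essentially the case of convex cycles in \citet{cdr}. We include a short version of their argument, which uses Maxwell's lifting of a stress.

\begin{lemma}\label{lem:expansive}
For disjoint compact convex polygons $K_1,\dots,K_k$ with nonempty interiors, there are infinitesimal rigid motions $V_a$ such that $\langle V_a(u)-V_b(v),u-v\rangle>0$ for all $u\in K_a$, $v\in K_b$ and $a\ne b$.
\end{lemma}

\begin{proof}
The expression is affine in $u$ and in $v$ separately, so it suffices to consider vertices. Suppose these finitely many strict inequalities have no solution. By linear programming duality, there are weights $\omega_{uv}\ge0$, not all zero, on pairs of vertices of different polygons, whose forces $\omega_{uv}(u-v)$ have zero resultant and torque on each polygon. The complete graph on the vertices of a polygon is infinitesimally rigid. So we can add weights of either sign within the polygons to obtain $\sum_u\omega_{uv}(u-v)=0$ at every vertex $v$.

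For a segment $e=[u,v]$, let $d_e(x)=\det(u-x,v-x)$, which is affine in $x$. Let $\theta_e(x)\in[-\pi,\pi]$ be the signed angle from $u-x$ to $v-x$. The function
\[
A(x)=\sum_e\omega_e\,\theta_e(x)\,d_e(x)
\]
is continuous and bounded. Near a point $x_0$ that is not a vertex, choose smooth branches $\psi_v$ of $\arg(v-x)$. There $\theta_ed_e=(\psi_v-\psi_u+\text{const})\,d_e$, with an extra term $\pi|d_e|$ if $x_0\in e$. The terms containing $\psi_v$ add up to $\psi_v\det\big(\sum_u\omega_{uv}(u-v),\,v-x\big)=0$. So near $x_0$,
\begin{equation}\label{eq:lift}
A=\text{affine}+\pi\sum_{e\ni x_0}\omega_e|d_e| .
\end{equation}
Thus $A$ is locally convex on the complement $\Omega$ of the polygons. Outside a large disc it is affine and bounded, so it equals a constant $A_\infty$.

Let $\Omega_t$ be the set of points at distance at least $t$ from the polygons. For small $t$, every point of $\Omega_t$ is the midpoint of a short segment in $\Omega_t$. If $\sup_{\Omega_t}A>A_\infty$, take a maximizer farthest from the origin. By convexity $A$ is constant on its segment, and one endpoint is farther out, a contradiction. So $A\le A_\infty$ on $\Omega$.

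A locally convex function that attains its maximum on a connected open set is constant. But a segment of positive weight between two polygons meets $\Omega$, and by \eqref{eq:lift} the function $A$ is not constant near such a point.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dichotomy}}]
Constants may depend on the picture.

(a) Enclose the closed hulls in disjoint convex polygons. In \eqref{eq:virial} take $V_i=V_a(y_i/L)$ for $i\in S_a$, with $V_a$ from Lemma~\ref{lem:expansive}. Pairs within a cluster drop out. By compactness, the coefficient of each cross pair lies between $cL/(1+L^2)$ and $CL/(1+L^2)$. Hence $p$ and $q$ agree up to a constant factor.

(b) We build a structure in equilibrium, subdivide it, and turn its tensions into affinities.

\emph{The structure.} Suppose the hulls of $U_1$ and $U_2$ share a point $x$. Since these sets are open, $x=\sum\alpha_iu_i=\sum\beta_jv_j$ for rational points $u_i\in U_1$, $v_j\in U_2$ and positive convex weights. Join $u_i$ to $v_j$ by a cable of tension $\alpha_i\beta_j|u_i-v_j|$. The force on $u_i$ is $\alpha_i(x-u_i)$. These forces have zero resultant and zero torque, and so do the forces on the $v_j$.

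There is an infinitesimally rigid framework with rational joints, including the $u_i$, whose bars lie in $U_1$. To see this, start with a small triangle. If a disc in $U_1$ contains three noncollinear joints, then any further rational point of the disc can be attached by two nonparallel bars, which preserves rigidity. A chain of overlapping discs reaches each $u_i$. Do the same in $U_2$. Tensions in the bars now balance the cables. In each remaining $U_a$ place one rational bar with zero tension.

\emph{Subdivision.} Let $T$ be a large integer. Divide each bar into $T$ equal links that carry its tension. For a cable $[u,v]$ of tension $F$, fix short end pieces with rational endpoints inside $U_1$ and $U_2$, independently of $T$. Divide them at equally spaced points $u=u^0,\dots,u^T$ and $v=v^0,\dots,v^T$. Replace the cable by the following links, for $1\le l\le T$: a long link $u^lv^l$ of tension $F/T$, and short links $u^{l-1}u^l$ and $v^{l-1}v^l$ of tension $F(T-l+1)/T$. These links are collinear, and every point remains in equilibrium.

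Let $D$ be a common denominator for the endpoints of all bars and end pieces. Scale positions by $L=sDT$, where $s\ge1$ is fixed below. The distinct subdivision points become $M=\Theta(T)$ sites $y_a\in s\mathbb Z^2$, lying on $O(1)$ lines. So the $j$-th nearest site to a given site is at distance at least $cjs$.

Let $F_{ab}$ be the total tension between sites $a$ and $b$. Each site has $O(1)$ links. Short links, including those from bars, have length $\Theta(s)$ and $|F_{ab}|\le C$. There are at least $T$ long links, with length $\Theta(sT)$ and $F_{ab}=\Theta(1/T)$.

\emph{The input.} With $\bar Z=\Theta(1)$ as in \eqref{eq:stacked}, set
\[
B_{ab}=\frac{w_{ab}}{\bar Z}+\frac{\lambda}{s^3}\cdot\frac{F_{ab}}{w_{ab}\,|y_a-y_b|}\qquad(a\ne b).
\]
The second term is $O(\lambda/s^2)$ on short links. On long links it is positive and $\Theta(\lambda/s^2)$. Choose $\lambda>0$ small, independently of $s$ and $T$, so that all $B_{ab}>0$. The $j$-th largest off-diagonal entry of a row is at most $C/(js)^2$. Hence the off-diagonal masses and row entropies tend to zero as $s\to\infty$, uniformly in $T$. Fix $s$ so that Lemma~\ref{lem:realize} applies to the symmetric matrix $B$.

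By \eqref{eq:stacked}, the left side of \eqref{eq:stat} at a point of site $a$ is a multiple of $\sum_bF_{ab}(y_a-y_b)/|y_a-y_b|=0$. So the stacked plot is stationary, and it displays the picture at scale $L$. The long links give $p\ge cT\lambda/(Ms^2)$, which is bounded below as $T\to\infty$, while $q=O(M/L^2)=O(1/L)$.
\end{proof}

\end{document}
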